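\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bbm,hyperref}
\usepackage[margin=2.2cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathbb F}
\newcommand{\id}{\mathbbm 1}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Qt}{Q_{\mathrm{tr}}}

\begin{document}

\title[The central limit theorem for quantum Markov chains]{Confinement, asymptotic completeness and the central limit theorem for quantum Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time averages of local observables of a primitive, finite-dimensional quantum Markov chain with pure or faithful input. Guta and Kiukas conjectured that the associated fluctuation operators are asymptotically normal, with variance given by the Markov covariance. We prove a central limit theorem for every such chain and almost every observable, and find that the limit need not be the conjectured one. For pure input it is Gaussian, but its variance, which we compute, can be strictly smaller than the limit of the variances. For faithful input it is a sub-Gaussian law, and we determine when it is Gaussian. It follows that the conjecture holds for all observables exactly when the chain is asymptotically complete in the sense of K\"ummerer and Maassen. This is so for almost every interaction; in all other cases the conjecture fails for almost every observable. Two chains with identical outputs can fall on opposite sides of this dichotomy.
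\end{abstract}

\maketitle

\section{Introduction}

The central limit theorem for additive functionals underlies much of the statistics of ergodic Markov chains. For quantum Markov chains, such theorems are known for output observables and measurement records \cite{Guta,AGS,vHG,Pathirana}. They do not cover observables which involve the open system itself, such as its time averaged energy.

A quantum Markov chain consists of a system $\mathcal H$ which meets a sequence of independent noise units $\mathcal K$, each prepared in a state $\tau$, and interacts with each of them through a unitary $U$. Let $X(i)$ be the Heisenberg evolution of a mean zero observable $X$ of the system and the $i$-th unit. In their work on system identification, Guta and Kiukas \cite{GK} introduced the fluctuation operators
$$
\F_n(X)=\frac1{\sqrt n}\sum_{i=1}^nX(i).
$$
For a primitive chain with pure input they showed that the variance of $\F_n(X)$ converges to a `Markov variance' $(X,X)$, and expressed the quantum Fisher information of the output in these terms. They conjectured \cite[Conjecture 1]{GK} that for every selfadjoint $X$
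\begin{equation}\label{eq.conj}
\F_n(X)\longrightarrow N\big(0,(X,X)\big)\qquad\text{in distribution}.
\end{equation}
The question is raised again, for continuous time, in \cite{GK2}.

Classically, one writes the sum as a martingale plus a bounded term and applies the martingale central limit theorem \cite{GL}. The first step survives in the quantum case, but the second does not. The commutator of $X(i)$ and $X(j)$ need not become small as $|i-j|$ grows, so the non-commutative theorems for local or asymptotically abelian observables \cite{GV,Matsui,JPP} do not apply either. The higher moments of $\F_n(X)$ contain correlation functions which are not time ordered, and the mixing of the transition operator does not control these.

Our first problem is to find the actual limit. Expressed in terms of the input, $X(i)$ is a string of operators which extends from time $i$ into the past. The string is generated by a second finite-dimensional Markov chain, whose ergodic components we call \emph{sectors}. In the trivial sector the string has ended. A \emph{neutral} sector leaves the mean energy of the input unchanged, and a \emph{confined} sector raises it at a positive rate. Theorem \ref{th.clt} shows that, for every primitive chain with pure or faithful input and Lebesgue almost every local observable $X$,
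$$
\F_n(X)\longrightarrow\mu_X\qquad\text{in distribution},
$$
where $\mu_X$ is a symmetric sub-Gaussian law built from the neutral part of the strings alone. The theorem also gives joint convergence of several fluctuation operators. For pure input the limit is
$$
\mu_X=N\big(0,\langle D_X,(\Pi\otimes\id)D_X\rangle\big),\qquad\text{whereas}\qquad (X,X)=\langle D_X,D_X\rangle .
$$
Here $D_X$ is the martingale part of $X$, and $0\le\Pi\le\id$ gives the probability that a string ends.

The loss of variance has a simple origin. A confined string changes a positive fraction of the past, and so shifts $\F_n(X)$ by an amount of order $\sqrt n$. The part of the spectral measure which it produces contributes to the second moment, but escapes to infinity. For this reason the theorem cannot be proved by computing the moments of $\F_n(X)$, and we work with its resolvent.

Our second problem is to decide when $\mu_X$ is the conjectured law. Theorem \ref{th.shape} shows that there are exactly two obstructions. Confined sectors reduce the variance, and non-trivial neutral sectors make the limit non-Gaussian. Both are absent precisely when the chain is asymptotically complete, a condition which comes from the scattering theory of K\"ummerer and Maassen \cite{KM,Gohm}. Corollary \ref{cor.conj} then settles \eqref{eq.conj} for every chain.

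Section \ref{sec.chains} introduces the sectors and the reduced covariance. Section \ref{sec.inter} contains the estimates on correlation functions. In section \ref{sec.clt} we construct the limit, prove the main results and work out a qubit example. The longer proofs are in section \ref{sec.proofs}.

Several ingredients have precedents. The auxiliary chain is the dual extended transition operator of Gohm \cite{Gohm}; see also \cite{GHK}. The passage from a singleton condition to sums over pair partitions is standard \cite{SvW}, and limits of this type are known as generalised Brownian motions \cite{BS,GM}. The suppression of confined strings is analogous to the Zeno effect at strong coupling \cite{FP}, and to the confinement of Ising kinks by a magnetic field \cite{MW}. The statistical theory of \cite{GK} has recently been extended to periodic chains in \cite{GKG}, which also contains limit theorems for fluctuation observables. That theory is formulated in terms of the isometry which generates the output. As section \ref{sec.example} shows, this isometry does not determine the limits studied here.

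\section{Quantum Markov chains}\label{sec.chains}

We first fix the notation and recall the Markov covariance. We then introduce the objects which describe the limit. The letters $C,c$ denote positive constants which may change from line to line.

\subsection{Local observables and the Markov covariance}

Let $\A$ and $\B$ be the operator algebras of finite-dimensional spaces $\mathcal H$ and $\mathcal K$, with $\dim\mathcal K\ge2$. We identify states with density matrices. A unitary $U$ on $\mathcal H\otimes\mathcal K$ and a state $\tau$ on $\B$ define
$$
\alpha(A):=U^*(A\otimes\id)U,\qquad T:=(\Id\otimes\tau)\circ\alpha .
$$
Throughout, \emph{$\tau$ is either pure or faithful, and $T$ is primitive}. The latter means that $T^n(A)\to\rho(A)\id$ for a faithful state $\rho$. The convergence is then exponentially fast.

Put $\M_\ell:=\A\otimes\B^{\otimes\ell}$. The elements of $\M:=\bigcup_\ell\M_\ell$ are the \emph{local observables}; they need not be selfadjoint. Let $\phi:=\rho\otimes\tau^{\otimes\infty}$, with GNS vector $\Omega$, and let $E_j:\M\to\M_j$ apply $\tau$ to all units after the $j$-th. The time evolution is the $*$-endomorphism
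$$
\gamma(A\otimes b_1\otimes\dots\otimes b_\ell):=\alpha(A)\otimes b_1\otimes\dots\otimes b_\ell\in\M_{\ell+1}.
$$
It satisfies $\phi\circ\gamma=\phi$, $E_{j+1}\gamma=\gamma E_j$ and $E_0\gamma=TE_0$. Consequently
\begin{equation}\label{eq.mixing}
|\phi(X\gamma^{\ell+g}(Y))-\phi(X)\phi(Y)|\le Ce^{-cg}\|X\|\|Y\|,\qquad X\in\M_\ell,\ Y\in\M .
\end{equation}
For $X\in\M_\ell$ we write $X_j:=\gamma^j(X)$ and say that $X_j$ has \emph{window} $[j,j+\ell]$. Any larger interval is then also a window. We identify $y\in\B$ with $\id\otimes y\in\M_1$, so that $y_j$ acts on unit $j+1$ only.

Call $X$ \emph{centred} if $\phi(X)=0$. Let $\mathcal O_\ell$ be the real space of centred selfadjoint elements of $\M_\ell$, and let $\mathcal O:=\bigcup_{\ell\ge1}\mathcal O_\ell$. For centred $X$ define
$$
\F_n(X):=\frac1{\sqrt n}\sum_{j=0}^{n-1}X_j .
$$
The operator $X(i)$ of \cite{GK} equals $\gamma^{i-1}(U^*XU)$, so the original conjecture concerns pure $\tau$ and the space $\mathcal O_1$.

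Distributions are always taken in the state $\phi$. Limits in distribution are the same for any other initial state $\rho'$ of the system. Indeed, $\|\F_n(X)-\gamma^L(\F_n(X))\|\to0$ for fixed $L$, and the shift by $L$ replaces $\rho'$ by $\rho'\circ T^L$, which tends to $\rho$.

For centred $X\in\M_\ell$ with $\ell\ge1$, put $A:=\sum_{g\ge0}T^g(E_0X)$ and, as in \cite{GL},
$$
D_X:=\gamma^{\ell-1}\big(\alpha(A)-T(A)\big)+\sum_{j=1}^\ell\gamma^{\ell-j}(E_jX-E_{j-1}X)\in\M_\ell .
$$
Then $D_X$ is a \emph{martingale difference}, meaning that $E_{\ell-1}D_X=0$. Moreover $X-D_X=B-\gamma(B)$ for some local $B$, so $\|\F_n(X)-\F_n(D_X)\|\to0$. The Markov covariance of centred $X,Y\in\M_\ell$ is therefore
$$
(X,Y):=\lim_{n\to\infty}\phi\big(\F_n(X)^*\F_n(Y)\big)=\phi(D_X^*D_Y).
$$

We will use two consequences of $\dim\A<\infty$. For a fixed basis $(A^\beta)$ of $\A$, every $Y\in\M$ can be written as
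\begin{equation}\label{eq.slice}
Y=\sum_\beta A^\beta\otimes y^\beta,\qquad\|y^\beta\|\le C\|Y\|.
\end{equation}
For every linear map $Q$ on $\A$ there are finitely many $G^\beta,H^\beta\in\A$ such that
\begin{equation}\label{eq.sandwich}
(Q\otimes\Id)(Y)=\sum_\beta G^\beta YH^\beta,\qquad Y\in\M .
\end{equation}

\subsection{The extended transition operator and its sectors}

Let $\A_\rho$ and $\B_\tau$ be the GNS spaces of $\rho$ and $\tau$. As a vector space $\A_\rho=\A$. The map $\alpha$ induces an isometry, and hence a channel,
$$
W:\A_\rho\to\A_\rho\otimes\B_\tau,\qquad\Z(Q):=W^*(Q\otimes\id)W .
$$
If $W^j$ denotes the $j$-fold iteration of $W$, then $A_j\Omega=W^jA$. This chain runs backwards in time: it emits unit $j$ first and unit $1$ last. A subspace $S\subset\A_\rho$ is \emph{invariant} if $WS\subset S\otimes\B_\tau$; an example is $\mathbb C\id$. We use the following structure theorem for finite-dimensional channels \cite{BN,CP}.

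\begin{theorem}\label{th.structure}
Let $R$ be the span of the supports of the stationary states of $\Z$, and let $\Qt$ be the projection onto $R^\perp$. Then $\Z^n(\Qt)\to0$ exponentially fast. The space $R$ is an orthogonal direct sum of minimal invariant subspaces $R_s$, one of which can be prescribed. Each $R_s$ supports a unique stationary state $\omega_s$, which is faithful on $R_s$.
\end{theorem}

We fix such a decomposition containing $\mathbb C\id$. Its summands are the \emph{sectors}, and $Q_s$ is the projection onto $R_s$. Define the \emph{energy} of a noise unit, and the energy density of a sector, by
$$
h:=\begin{cases}\id-\tau,&\tau\text{ pure},\\ -\log\tau+\tau(\log\tau)\id,&\tau\text{ faithful},\end{cases}
\qquad e_s:=\omega_s\big(W^*(\id\otimes h)W\big).
$$
Here $h$ acts on $\B_\tau$ by left multiplication. Note that $h\in\mathcal O_1$.

\begin{definition}
A sector is \emph{neutral} if $e_s=0$ and \emph{confined} otherwise. We write $R^0$ for the sum of the neutral sectors and $Q^0$ for its projection. The chain is \emph{asymptotically complete} if $\mathbb C\id$ is the only sector, that is, if $\Z$ has a unique stationary state.
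\end{definition}

Asymptotic completeness says that $\|A_j\Omega-(\rho\otimes\Id)(A_j)\Omega\|\to0$ for all $A\in\A$, so that late observables of the system are functions of the input alone. We take this criterion of \cite{KM,Gohm} as the definition. The next lemma is proved in section \ref{proof.sectors}.

\begin{lemma}\label{lem.sectors}
{\rm(i)} We have $e_s\ge0$. If $A\in R_s$ and $J\subset[0,j)$ is a set of consecutive integers, then
\begin{equation}\label{eq.lln}
\Big\|\sum_{i\in J}(h_i-e_s)A_j\Omega\Big\|\le C\sqrt{|J|}\,\|A\|.
\end{equation}
{\rm(ii)} There is a unital $*$-algebra $\mathcal C$ with $R^0\subset\mathcal C\subset\A$ and $\alpha(\mathcal C)\subset\mathcal C\otimes\B$ which has the following property. Call the elements of $\bigcup_\ell\mathcal C\otimes\B^{\otimes\ell}$ \emph{neutral}. Let $Z$ have window $[a,b]$, let $w_1\in\M_a$, and let $w_2$ be a product of translates of neutral observables, each with window in $[0,a]$ or in $[b,\infty)$. Then
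\begin{equation}\label{eq.dom}
\|Zw_1w_2\Omega\|\le C\|w_1\|\,\|Z\Omega\|,
\end{equation}
where $C$ depends on the neutral observables, but not on their positions or on $a,b$.

\noindent{\rm(iii)} If $\tau$ is pure, then $R^0=\mathbb C\id$ and one can take $\mathcal C=\mathbb C\id$.
\end{lemma}

\subsection{The reduced covariance}

Since $R^0$ is invariant, $\Z^L(Q^0)$ increases to an operator $0\le\Pi\le\id$ on $\A_\rho$. This is the absorption operator of $R^0$ \cite{CG}. For centred $X,Y\in\M_\ell$ define
\begin{equation}\label{eq.reduced}
X^{[L]}:=(Q^0\otimes\Id)\gamma^L(D_X),\qquad (X,Y)_0:=\langle D_X\Omega,(\Pi\otimes\id)D_Y\Omega\rangle .
\end{equation}
The $X^{[L]}$ are neutral martingale differences, and are bounded uniformly in $L$ by \eqref{eq.sandwich}. Hence
\begin{equation}\label{eq.redlim}
(X^{[L]},Y^{[L]})=\langle D_X\Omega,(\Z^L(Q^0)\otimes\id)D_Y\Omega\rangle\longrightarrow(X,Y)_0 .
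\end{equation}

\section{Intermezzo on correlation functions without time ordering}\label{sec.inter}

In this section we estimate $\phi(B^1\cdots B^k)$, where the windows of the factors may come in any order.

\subsection{Transfer matrices and the singleton estimate}

Write $\gamma^g(A^\beta)=\sum_{\beta'}A^{\beta'}\otimes m^{(g)}_{\beta'\beta}$. The operators $m^{(g)}_{\beta'\beta}\in\B^{\otimes g}$ are uniformly bounded by \eqref{eq.slice}, and
$m^{(g+g')}_{\beta''\beta}=\sum_{\beta'}m^{(g)}_{\beta''\beta'}\otimes m^{(g')}_{\beta'\beta}$.
It follows that the matrix with entries
$$
\tau^{\otimes g}\big(m^{(g)}_{\beta_1'\beta_1}\cdots m^{(g)}_{\beta'_p\beta_p}\big)
$$
is the $g$-th power of a matrix $T_p$, and that these powers are bounded. We put $T_0:=1$. By the Jordan decomposition,
\begin{equation}\label{eq.periph}
T_p^g=\sum_{|\lambda|=1}\lambda^gP_{p,\lambda}+O(e^{-cg}).
\end{equation}

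Call $[a,a+g]$ a \emph{gap} if each factor has its window in $[0,a]$ or in $[a+g,\infty)$. By \eqref{eq.slice}, a factor of the second kind has the form $\sum_{\beta',\beta}\gamma^a(A^{\beta'})\otimes m^{(g)}_{\beta'\beta}\otimes y^\beta$. Since $\phi$ is a product state, successive gaps of lengths $g_1,\dots,g_q$ give
\begin{equation}\label{eq.transfer}
\phi(B^1\cdots B^k)=J_0T_{p_1}^{g_1}J_1\cdots T_{p_q}^{g_q}J_q,\qquad\prod_i\|J_i\|\le C\prod_u\|B^u\| .
\end{equation}
Here $p_i$ is the number of factors located after the $i$-th gap. The matrices $J_i$ do not change when a gap is stretched by translating everything after it. The constant does not depend on the lengths of the windows.

\begin{lemma}\label{lem.single}
Consider a product $w_0Bw_1w_2$ of $k$ factors. Suppose that $B$ is centred, and that its window is at distance at least $d$ from all the other windows. Suppose also that the factors of $w_1$ are earlier than $B$, and that those of $w_2$ are translates of neutral observables. Then $|\phi(w_0Bw_1w_2)|$ is at most $Ce^{-cd}$ times the product of the norms of the factors. The constants depend only on $k$ and the chain.
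\end{lemma}

\begin{proof}
By stationarity we may assume that $B$ is also at distance at least $d$ from time $0$. Let $f(g,g')$ be the expectation when the gaps before and after $B$ have lengths $g$ and $g'$. By \eqref{eq.periph} and \eqref{eq.transfer},
$$
f(g,g')=\sum_{|\lambda|=|\mu|=1}c_{\lambda\mu}\lambda^g\mu^{g'}+O(e^{-c\min(g,g')}),
$$
with constants of the required kind. It remains to show that all $c_{\lambda\mu}$ vanish.

Fix $|\zeta|=1$ and consider $G^{-1}\sum_{g<G}\zeta^{-g}f(g,G-g)$. Only $B$ moves in this sum, so it equals $\phi(w_0Zw_1w_2)$, where $Z$ is an average of $G$ translates of $B$ with phases. By \eqref{eq.mixing} we have $\|Z\Omega\|=O(G^{-1/2})$, so the sum tends to zero by \eqref{eq.dom}. It also equals $\sum_\mu c_{\zeta\mu,\mu}\mu^G+o(1)$. A trigonometric polynomial which tends to zero has zero coefficients.
\end{proof}

No assumption is made on $w_0$. By taking adjoints, the lemma also holds with left and right exchanged.

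\subsection{Pair partitions}

From now on $I$ denotes a finite union of half-open dyadic intervals in $[0,1)$. Put
$$
\F_{n,I}(X):=\frac1{\sqrt n}\sum_{j/n\in I}X_j\quad(X\text{ centred}),\qquad M_{n,I}(X):=\frac1n\sum_{j/n\in I}X_j\quad(X\in\M).
$$
We call these fluctuations and averages, and omit $I$ when $I=[0,1)$. A product of fluctuations and averages is \emph{admissible} if each fluctuation in it has only neutral observables on its right, or only neutral observables on its left. A \emph{word} of length $r\ge0$ is a sequence of vectors
$$
\psi_n=\F_{n,I_1}(Y^1)\cdots\F_{n,I_r}(Y^r)\Omega,\qquad Y^1,\dots,Y^r\text{ neutral and centred}.
$$

\begin{lemma}\label{lem.wick}
{\rm(i)} The expectation of an admissible product converges. If the product contains $k$ fluctuations, on sets $I_1,\dots,I_k$, the limit is $\sum_\pi\sum_{g\in\mathbb Z^{k/2}}\Lambda(\pi,g)$. Here $\pi$ runs over the pair partitions of the fluctuations, and $\Lambda(\pi,g)$ is the limiting contribution of the terms in which the time differences within the pairs are given by $g$. If all the observables belong to $\M_\ell$, then
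\begin{equation}\label{eq.wick}
|\Lambda(\pi,g)|\le Ce^{-c(|g|-\ell)}\prod_{\{u,v\}\in\pi}|I_u\cap I_v|,\qquad|g|:=\max_i|g_i|,
\end{equation}
with constants depending only on the chain, the number of factors and the norms of the observables. In particular, the limit is $O(\prod_u|I_u|^{1/2})$, and it is zero for odd $k$.

\noindent{\rm(ii)} Let $X$ be centred, and let $\psi,\psi'$ be linear combinations of words whose sets are disjoint from $I$. Then
$$
\lim_n\langle\F_{n,I}(X)\psi'_n,\F_{n,I}(X)\psi_n\rangle=|I|\,(X,X)\lim_n\langle\psi'_n,\psi_n\rangle .
$$
\end{lemma}

\begin{proof}
(i) Suppose that there are $l$ averages. Expand the product as $n^{-k/2-l}$ times a sum over $k+l$ times. Join the time of each fluctuation to a nearest other time, and let $d$ be the largest of these distances. By Lemma \ref{lem.single} the term is at most $Ce^{-c(d-\ell)}$.

If the resulting graph has $q$ components, there are at most $n^q(2d+1)^k$ such terms. No fluctuation is isolated in the graph, so $q\le k/2+l$. Equality holds only if each component is a pair of fluctuations or a single average. Hence all other graphs contribute $O(n^{-1/2})$, and the terms with large $d$ contribute little, uniformly in $n$.

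Fix $\pi$ and $g$. There remain $k/2+l$ free times, which we call base points. Their mutual distances, and their distances from $0$, exceed $\sqrt n$ outside a set of vanishing density. For each ordering of the base points, \eqref{eq.periph} and \eqref{eq.transfer} then show that the summand is a trigonometric polynomial in the gaps, up to $o(1)$. Its normalised sum converges to the constant term times the volume of the region of summation. This gives the limit $\Lambda(\pi,g)$ and the bound \eqref{eq.wick}.

(ii) By \eqref{eq.wick}, the two fluctuations on $I$ must be paired with each other. Lemma \ref{lem.single}, applied to $X_j^*X_{j'}-\phi(X_j^*X_{j'})$, allows us to replace their product by its expectation. The sum of these expectations over $j'-j$ is $(X,X)$.
\end{proof}

\section{The central limit theorem for quantum Markov chains}\label{sec.clt}

\subsection{The limit fields}

Let $\mathcal D_r$ be the linear span of the words of length at most $r$, and let $\mathcal D:=\bigcup_r\mathcal D_r$. Let $\mathcal S_0$ be the span of the sequences
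$$
p_n\psi_n\qquad\text{and}\qquad p_n\F_{n,I}(X)\psi_n,
$$
where $\psi\in\mathcal D$, $X$ is any centred local observable, and $p_n$ is a product of averages. By Lemma \ref{lem.wick}, $\lim_n\langle\xi_n,\xi'_n\rangle$ exists for all $\xi,\xi'\in\mathcal S_0$. Let $\mathcal S$ be the associated Hilbert space. It is separable, since $\mathcal S_0$ has countable dimension.

We drop the index $n$ to denote vectors of $\mathcal S$, and write $\mathcal F_r$ and $\mathcal F$ for the closures of $\mathcal D_r$ and $\mathcal D$. The averages induce bounded operators $M_I(X)$ on $\mathcal S$, which are selfadjoint when $X$ is. The energy densities $\nu_I:=M_I(h)$ and $\nu:=M(h)$ will separate the confined strings from the neutral ones.

\begin{proposition}\label{prop.fields}
{\rm(i)} We have $0\le\nu_I\le\nu$ and $\mathcal F\subset\ker\nu$.

\noindent{\rm(ii)} For centred $X$ and $\psi\in\mathcal D_r$, let $\Phi(X)\psi$ be the orthogonal projection of $\F(X)\psi$ onto $\ker\nu$. Then
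$$
\Phi(X)\psi=\lim_{L\to\infty}\F(X^{[L]})\psi\in\mathcal F_{r+1}.
$$
If there is no confined sector, then $\Phi(X)\psi=\F(X)\psi$.

\noindent{\rm(iii)} We have $\|\Phi(X)\psi\|\le\sqrt{r+1}\,\big[(X,X)^{1/2}+(X^*,X^*)^{1/2}\big]\,\|\psi\|$.
\end{proposition}

The proof is in section \ref{proof.fields}. By (iii), $\Phi(X)$ extends to a bounded map from $\mathcal F_r$ to $\mathcal F_{r+1}$, which is linear in $X$. For $X\in\mathcal O$ it is symmetric on $\bigcup_r\mathcal F_r$, and all vectors of this domain are analytic. By Nelson's analytic vector theorem \cite[Theorem X.39]{RS}, its closure is selfadjoint. We denote the closure by $\Phi(X)$ too; $\mathcal D$ is a core for it.

Let $\mu_X$ be the distribution of $\Phi(X)$ in the vector $\Omega$, and let $m_k(X)$ be its moments. For neutral $Y$ we have $\Phi(Y)=\F(Y)$ on $\mathcal D$. The operators $\Phi(X^{[L]})$ are bounded on each $\mathcal F_r$ uniformly in $L$, and converge strongly there to $\Phi(X)$. Therefore
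\begin{equation}\label{eq.moments}
\langle\Omega,\Phi(X^1)\cdots\Phi(X^k)\Omega\rangle=\lim_{L\to\infty}\lim_{n\to\infty}\phi\Big(\F_n\big((X^1)^{[L]}\big)\cdots\F_n\big((X^k)^{[L]}\big)\Big).
\end{equation}
The inner limit is the sum over pair partitions of Lemma \ref{lem.wick}. Together with \eqref{eq.redlim} and (iii), this gives
\begin{equation}\label{eq.subg}
m_{2k+1}(X)=0,\qquad m_2(X)=(X,X)_0,\qquad m_{2k}(X)\le4^kk!\,(X,X)^k .
\end{equation}
Thus $\mu_X$ is symmetric, sub-Gaussian and determined by its moments.

\subsection{Main results}

Call $X\in\mathcal O$ \emph{regular} if $\F(X)\psi-\Phi(X)\psi$ is orthogonal to $\ker M(X)$ for all $\psi\in\mathcal D$.

\begin{theorem}[central limit theorem]\label{th.clt}
Consider a primitive quantum Markov chain with pure or faithful input.
\begin{itemize}
\item[1.] If $X^1,\dots,X^k$ are regular and $f_1,\dots,f_k$ are bounded continuous functions, then
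$$
\lim_{n\to\infty}\phi\big(f_1(\F_n(X^1))\cdots f_k(\F_n(X^k))\big)=\big\langle\Omega,f_1(\Phi(X^1))\cdots f_k(\Phi(X^k))\Omega\big\rangle .
$$
\item[2.] For every $X\in\mathcal O$, the observable $X+\lambda h$ is regular for all but countably many $\lambda\in\mathbb R$. If there is no confined sector, every $X\in\mathcal O$ is regular.
\item[3.] For every $\ell\ge1$ and Lebesgue almost every $X\in\mathcal O_\ell$, we have $\F_n(X)\to\mu_X$ in distribution.
\end{itemize}
\end{theorem}

\begin{proof}
1. For vectors $\xi_n$ in the GNS space and $\xi\in\mathcal S$, write $\xi_n\leadsto\xi$ if for every $\epsilon>0$ there is $\eta\in\mathcal S_0$ with $\|\xi-\eta\|<\epsilon$ and $\limsup_n\|\xi_n-\eta_n\|<\epsilon$. This convergence respects linear combinations and inner products.

Let $X$ be regular, and abbreviate $F_n:=\F_n(X)$ and $\Phi:=\Phi(X)$. It suffices to show that
\begin{equation}\label{eq.strong}
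\xi_n\leadsto\xi\in\mathcal F\quad\Longrightarrow\quad f(F_n)\xi_n\leadsto f(\Phi)\xi .
\end{equation}
First let $f(x)=(x-z)^{-1}$ with $z=\pm i$. Since $\mathcal D$ is a core, there is $\psi\in\mathcal D$ with $\|(\Phi-z)\psi-\xi\|<\epsilon$. By regularity, $\F(X)\psi-\Phi\psi$ lies in the closure of the range of $M(X)$. So there is $\eta\in\mathcal S_0$ with $\|\F(X)\psi-\Phi\psi-M(X)\eta\|<\epsilon$. Since $M_n(X)=n^{-1/2}F_n$, we obtain
$$
\limsup_n\big\|(F_n-z)\psi_n-n^{-1/2}F_n\eta_n-\xi_n\big\|\le2\epsilon .
$$
Apply the contraction $f(F_n)$. The middle term disappears in the limit, because $\|f(F_n)F_n\|\le1$. Hence $\limsup_n\|\psi_n-f(F_n)\xi_n\|\le2\epsilon$. Also $\|\psi-f(\Phi)\xi\|<\epsilon$, which proves \eqref{eq.strong} for these two functions.

The Stone--Weierstrass theorem extends \eqref{eq.strong} to $C_0(\mathbb R)$. For bounded continuous $f$, choose $g\in C_0(\mathbb R)$ with $\|(1-g(\Phi))\xi\|<\epsilon$. Then $\lim_n\|(1-g(F_n))\xi_n\|<\epsilon$, and we apply the result to $fg$.

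2. The last assertion is immediate from Proposition \ref{prop.fields}(ii). In general, $X+\lambda h$ is regular whenever $\ker(M(X)+\lambda\nu)\subset\ker\nu$. For each $\lambda$ where this inclusion fails, choose $\xi_\lambda$ with $(M(X)+\lambda\nu)\xi_\lambda=0$ and $\nu\xi_\lambda\ne0$. Selfadjointness gives
$$
(\lambda-\lambda')\langle\xi_{\lambda'},\nu\xi_\lambda\rangle=0 .
$$
Since $\nu\ge0$, the vectors $\nu^{1/2}\xi_\lambda$ are non-zero and mutually orthogonal. As $\mathcal S$ is separable, there are only countably many of them.

3. We may assume that there is a confined sector, and then $h\ne0$. The $m_k(X)$ are polynomials in $X$, so by \eqref{eq.subg} the characteristic function of $\mu_X$ is continuous in $X$. Hence the set of $X\in\mathcal O_\ell$ for which convergence fails is Borel. It meets each line parallel to $h$ in a countable set, and Fubini's theorem applies.
\end{proof}

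We now compare $\mu_X$ with the conjectured limit.

\begin{theorem}\label{th.shape}
\leavevmode
\begin{itemize}
\item[1.] If there is no confined sector, then $(\cdot,\cdot)_0=(\cdot,\cdot)$. Otherwise $(X,X)_0<(X,X)$ for almost every $X\in\mathcal O_\ell$, for each $\ell\ge1$.
\item[2.] If $R^0=\mathbb C\id$, and in particular if the input is pure, then $\Phi$ is a Gaussian Bose field:
$$
\langle\Omega,\Phi(X^1)\cdots\Phi(X^k)\Omega\rangle=\sum_\pi\prod_{\{u<v\}\in\pi}(X^u,X^v)_0,
$$
where $\pi$ runs over pair partitions. In particular $\mu_X=N(0,(X,X)_0)$.
\item[3.] If $R^0\ne\mathbb C\id$, then for all large $\ell$ the law $\mu_X$ is non-Gaussian for almost every $X\in\mathcal O_\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
1. Without confined sectors we have $Q^0=\id-\Qt$, so $\Pi=\id$. Otherwise, take $A\ne0$ in a confined sector and a centred $y\in\B$ with $\tau(y^*y)>0$. Then $\Pi A=0$, so the martingale difference $X=A\otimes y$ satisfies $(X,X)_0=0<(X,X)$. The form $(\cdot,\cdot)-(\cdot,\cdot)_0$ is positive semidefinite, so it is non-zero on the real or the imaginary part of $X$. It therefore defines a non-zero polynomial on each $\mathcal O_\ell$.

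2. Here $Q^0=\rho(\cdot)\id$, so $X^{[L]}$ acts on finitely many input units only. Distant translates of such observables commute and are independent. The contribution of $\pi$ in Lemma \ref{lem.wick} is then the product of the Markov covariances of its pairs. Now use \eqref{eq.moments} and \eqref{eq.redlim}.

3. This is proved in section \ref{proof.nongauss}.
\end{proof}

Theorems \ref{th.clt} and \ref{th.shape} together settle the conjecture.

\begin{corollary}\label{cor.conj}
If the chain is asymptotically complete, then \eqref{eq.conj} holds for every $X\in\mathcal O$. If it is not, then \eqref{eq.conj} fails for almost every $X\in\mathcal O_\ell$, for all large $\ell$. For pure input this failure already occurs at $\ell=1$.
\end{corollary}

\begin{remark}\label{rem.rank}
The first assertion holds for inputs of any rank, because purifying $\tau$ changes neither $T$ nor $\Z$.
\end{remark}

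The first alternative is the typical one, as we prove in section \ref{proof.generic}.

\begin{proposition}\label{prop.generic}
Fix $\tau$. For all $U$ outside a set of Haar measure zero, the chain is asymptotically complete if it is primitive.
\end{proposition}

\subsection{The output does not determine the limit}\label{sec.example}

Let $\mathcal H=\mathcal K=\mathbb C^2$ and $U|x,x'\rangle=|x',x\oplus x'\rangle$. Let $\tau=(\id+p\sigma_x+q\sigma_z)/2$, with $|p|,|q|<1$ and $p^2+q^2\le1$. Then
$$
\alpha(\sigma_x)=\sigma_x\otimes\sigma_x,\qquad\alpha(\sigma_y)=\sigma_x\otimes\sigma_y,\qquad\alpha(\sigma_z)=\id\otimes\sigma_z .
$$
Thus $T$ maps $\sigma_x,\sigma_y,\sigma_z$ to $p\sigma_x,0,q\id$, and is primitive with $\rho=(\id+q\sigma_z)/2$. The sectors are $\mathbb C\id$ and $\mathbb C\sigma_x$. The second one emits the state $\sigma_x\tau\sigma_x$, and is neutral exactly when $q=0$.

The translates $\gamma^j(\sigma_y)=\sigma_x^{\otimes j}\otimes\sigma_y$ are the anticommuting Jordan--Wigner operators. Hence $\F_n(\sigma_y)^2=\id$, and $\F_n(\sigma_y)$ has distribution $(\delta_1+\delta_{-1})/2$ for every $n$. When $q=0$, this is the non-Gaussian law $\mu_{\sigma_y}$ of Theorem \ref{th.clt}.

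Now let $\tau=|\chi\rangle\langle\chi|$ be pure, so that $p,q\ne0$. Then $\mu_{\sigma_y}=\delta_0$. So $\sigma_y$ is not regular, and the exceptional set in Theorem \ref{th.clt} cannot be removed. For $X=(\id+\sigma_x)\otimes\sigma_y+\lambda h$ we find $(X,X)=2$ and $(X,X)_0=1$. The variance of $\F_n(X)$ equals $2$ for every $n$, yet $\F_n(X)\to N(0,1)$ for all but countably many $\lambda$.

Finally, replace $U$ by
$$
U':=U\big(\id\otimes|\chi\rangle\langle\chi|+\sigma_x\otimes|\chi^\perp\rangle\langle\chi^\perp|\big).
$$
This leaves the isometry $V=U(\,\cdot\otimes\chi)$, and hence the output state, unchanged. The new $W$ is $A\mapsto T(A)\otimes\chi+S(A)\otimes\chi^\perp$. Here $S(\id)=0$, the operators $S(\sigma_x)$ and $S(\sigma_y)$ are non-zero multiples of $\id$, and $S(\sigma_z)$ is a non-zero multiple of $\sigma_x$.

A non-trivial sector would lie in $\ker\rho$ and be invariant under $T$ and $S$. Let $A=a_1\sigma_x+a_2\sigma_y+a_3(\sigma_z-q\id)$ belong to it. The conditions $\rho(STA)=\rho(SA)=\rho(S^2A)=0$ give $a_1=a_2=a_3=0$ in turn. So the new chain is asymptotically complete, and satisfies \eqref{eq.conj} for every observable. The validity of the conjecture is thus not a property of the equivalence classes of \cite{GK}.

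\section{Proofs}\label{sec.proofs}

\subsection{Proof of Lemma \ref{lem.sectors}}\label{proof.sectors}

Restrict $W$ and $\Z$ to $R_s$. Let $K$ be a selfadjoint operator on $\B_\tau$, with mean $e:=\omega_s(W^*KW)$. Since $\omega_s$ is the only stationary state, there is a selfadjoint $G$ on $R_s$ with $G-\Z(G)=W^*KW-e$. Put
$$
\Delta:=(G+K-e)W-WG,\qquad\text{so that}\qquad W^*\Delta=0 .
$$
If $K^{(j)}$ is the sum of the copies of $K$ on the $j$ emitted units, then
\begin{equation}\label{eq.tele}
(G+K^{(j)}-je)W^j-W^jG=\sum_{i=1}^jW^{j-i}\Delta W^{i-1}.
\end{equation}
The terms on the right have orthogonal ranges, so $\|(K^{(j)}-je)W^j\|\le C\sqrt j$. Taking $K=h$ and using the invariance of $R_s$ gives \eqref{eq.lln}.

For $Z$ and $w_1$ as in (ii), we have $E_a(Z^*Z)=\gamma^a(B)$ with $B\in\A$ positive and $\rho(B)=\phi(Z^*Z)$. Hence
\begin{equation}\label{eq.past}
\|Zw_1\Omega\|^2\le\|w_1\|^2\|B\|\le\|w_1\|^2\|\rho^{-1}\|\,\|Z\Omega\|^2 .
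\end{equation}

\emph{Pure input.} Here $h\ge0$, so $e_s\ge0$. If $e_s=0$, then $(\id\otimes h)W=0$ on $R_s$, since $\omega_s$ is faithful. This means that $WA=T(A)\otimes\id$ on $R_s$. So $T$ maps $R_s$ isometrically into itself, and primitivity forces $R_s=\mathbb C\id$. Take $\mathcal C=\mathbb C\id$. The late factors of $w_2$ act on units after the $b$-th, so they can be moved to the far left and bounded by their norms. The early factors can be absorbed into $w_1$. Thus \eqref{eq.past} gives \eqref{eq.dom}.

\emph{Faithful input.} Take $Ky:=hy-yh$. This operator is selfadjoint on $\B_\tau$, and $e^{-zK}y=\tau^zy\tau^{-z}$. Right multiplication by $h$ has mean zero in $R_s$, by the bound following \eqref{eq.tele} and the estimate $\|A_j\sum_{i<j}h_i\Omega\|=O(\sqrt j)$. So the mean of $K$ is $e=e_s$. Define
$$
W_z:=e^{-z(G+K-e)/2}We^{zG/2},\qquad\text{so that}\qquad W_z^j=e^{-z(G+K^{(j)}-je)/2}W^je^{zG/2}.
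$$
Let $r(z)=\lim_j\|W_z^j\|^{2/j}$ be the spectral radius of the map $Q\mapsto W_z^*(Q\otimes\id)W_z$.

For $y\in\B^{\otimes j}$, the squared GNS norm of $e^{-K^{(j)}/2}y$ is $\tau^{\otimes j}(yy^*)\le\|y\|^2$. By \eqref{eq.slice}, the operators $e^{-K^{(j)}/2}W^j$ are therefore uniformly bounded. Since $e^{-zx}\le1+e^{-x}$ for $0\le z\le1$, we obtain
\begin{equation}\label{eq.rz}
r(z)\le e^{ze_s},\qquad0\le z\le1 .
\end{equation}

On the other hand,
$$
W_z=W-\frac z2\Delta+\frac{z^2}8\big((G+K-e)\Delta-\Delta G\big)+O(z^3).
$$
Using $W^*\Delta=0$ and $W^*(G+K-e)\Delta=\Delta^*\Delta$, we get $W_z^*W_z=\id+\frac{z^2}2\Delta^*\Delta+O(z^3)$. The spectral radius of a positive map on a matrix algebra is an eigenvalue with a positive eigenvector \cite{EH}. So the predual of our map has an eigenstate $\omega^z$ with eigenvalue $r(z)$. Its limit points as $z\to0$ are stationary, so $\omega^z\to\omega_s$. Thus
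$$
r(z)=\omega^z(W_z^*W_z)=1+\frac{z^2}2\omega_s(\Delta^*\Delta)+o(z^2).
$$
Comparison with \eqref{eq.rz} shows that $e_s\ge0$, and that $\Delta=0$ if $e_s=0$.

Now regard $e^{-zK^{(j)}}$ as an automorphism of $\M_j$, and define, using the operator norm,
$$
\mathcal C:=\Big\{A\in\A:\ \sup_j\big\|e^{-zK^{(j)}}(A_j)\big\|<\infty\text{ for }z=\pm\tfrac12\Big\}.
$$
This is a unital $*$-algebra. If $\alpha(A)=\sum_{u,v}A^{uv}\otimes|u\rangle\langle v|$ in an eigenbasis of $\tau$, then $A_{j+1}=\sum_{u,v}A^{uv}_j\otimes|u\rangle\langle v|$. Hence $\alpha(\mathcal C)\subset\mathcal C\otimes\B$. On a neutral sector, \eqref{eq.tele} with $\Delta=0$ gives
$$
e^{-zK^{(j)}}(A_j)=(e^{zG}\otimes\Id)\gamma^j(e^{-zG}A),
$$
which is bounded by \eqref{eq.sandwich}. So $R^0\subset\mathcal C$.

Finally, represent $\Omega$ by $\varrho^{1/2}$, where $\varrho=\rho\otimes\tau^{\otimes N}$ and $N$ is large. Then $Zw_1w_2\varrho^{1/2}=(Zw_1\varrho^{1/2})(\varrho^{-1/2}w_2\varrho^{1/2})$. By the definition of $\mathcal C$, the last factor is bounded uniformly in the positions. Together with \eqref{eq.past} this gives \eqref{eq.dom}. \qed

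\subsection{Proof of Proposition \ref{prop.fields}}\label{proof.fields}

(i) For $\psi\in\mathcal D$ we have $M_n(h)\psi_n=n^{-1/2}\F_n(h)\psi_n\to0$, so $\mathcal F\subset\ker\nu$. By additivity, it remains to show that $\nu_I\ge0$ for an interval $I$. This is clear for pure input, so let $\tau$ be faithful.

Put $H:=nM_{n,I}(h)$. The state of the units on which $H$ acts is $\tau_I=\theta e^{-H}$, for a number $\theta>0$. Let $P$ be the spectral projection of $H$ for $(-\infty,-2\epsilon n]$. Then $\theta\,\Tr P\le e^{-2\epsilon n}$. Splitting $\tau_I$ according to whether $H>-\epsilon n$, we get for any operator $B'$ on these units
$$
\|PB'\Omega\|^2=\Tr(PB'\tau_IB'^*)\le\|B'\|^2\big(e^{-\epsilon n}+\tau_I(H\le-\epsilon n)\big).
$$
This is exponentially small by Hoeffding's inequality.

By the expansions preceding \eqref{eq.transfer}, each translate of a fixed local observable is a sum of boundedly many tensors $B'\otimes B''$ of bounded norm, where $B''$ acts on the system and the other units. So for $\xi\in\mathcal S_0$, the vector $\xi_n$ is a sum of polynomially many vectors $(B'\otimes B'')\Omega$. It follows that $P\xi_n\to0$, and hence $\langle\xi,\nu_I\xi\rangle\ge-2\epsilon\|\xi\|^2$ for every $\epsilon>0$.

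\medskip
(ii) We may assume that $\psi$ is a word of length $r$. Put $D:=D_X$. Let $Q$ range over $\Qt$ and the projections $Q_s$ of the confined sectors, and put $Z^Q:=(Q\otimes\Id)(D_L)$. These are martingale differences, bounded uniformly in $L$, and
$$
\F(X)\psi-\F(X^{[L]})\psi=\sum_Q\F(Z^Q)\psi .
$$
Fix $Q$ and write $Z=Z^Q$. Divide $[0,1)$ into $m$ equal dyadic intervals $I_1<\dots<I_m$. Set
$$
K_a:=\begin{cases}\id-(m/e_s)\nu_{I_{a-1}},&Q=Q_s\text{ and }a\ge2,\\ \id,&\text{otherwise},\end{cases}
\qquad\xi:=\sum_{a=1}^mK_a\F_{I_a}(Z)\psi .
$$
By (i), the ranges of the $\nu_I$ are orthogonal to $\ker\nu$. So $\xi$ and $\F(Z)\psi$ have the same projection onto $\ker\nu$, and they coincide if $Q=\Qt$. Both assertions of (ii) thus follow from the estimate
\begin{equation}\label{eq.key}
\limsup_{m\to\infty}\|\xi\|^2\le CL^{r+1}e^{-cL}\qquad\text{for large }L.
\end{equation}

By Lemma \ref{lem.wick}, $\|\xi\|^2=\sum_{\pi,g}\Lambda(\pi,g)$ with $g\in\mathbb Z^{r+1}$. Here $\Lambda(\pi,g)$ is a limit of normalised sums, over the base points, of
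\begin{equation}\label{eq.term}
\langle K_{a'}Z_{j'}w'\Omega,K_aZ_jw\Omega\rangle .
\end{equation}
In this expression $w$ and $w'$ are products of $r$ translates of the observables of $\psi$. The indices $a,a'$ are determined by $j/n\in I_a$ and $j'/n\in I_{a'}$, and $K_a$ stands for its version at finite $n$. The latter is a combination of $\id$ and the $h_i$, whose coefficients have a bounded sum of absolute values. So \eqref{eq.wick} gives $|\Lambda(\pi,g)|\le Ce^{-c(|g|-L)}$, uniformly in $L$ and $m$. This takes care of $|g|>2L$, and \eqref{eq.key} will follow from
\begin{equation}\label{eq.small}
|\Lambda(\pi,g)|\le C(e^{-cL}+1/m).
\end{equation}
As before, we may assume that the base points are far apart. There are two cases.

Suppose first that $Z_j$ is paired with a factor of $w$ whose window begins before $j+L/2$. By \eqref{eq.sandwich}, $Z_j=\sum_\beta G^\beta_jD_{j+L}H^\beta_j$. For large $L$, the window of $D_{j+L}$ is at distance at least $L/3$ from all the others. Lemma \ref{lem.single}, with $w_1=H^\beta_j$ and $w_2=w$, gives $|\Lambda(\pi,g)|\le Ce^{-cL}$.

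In the other case, discard a fraction $O(1/m)$ of the base points. For the remaining ones $a\ge2$, and no window of $w$ enters the stretch from the beginning of $nI_{a-1}$ to $j+L/2$. We bound the second vector in \eqref{eq.term}.

If $Q=\Qt$, put $L':=\lfloor L/2\rfloor$ and expand $D_{L-L'}$ by \eqref{eq.slice}. This writes $Z_j$ as a finite sum of operators $\gamma^j((\Qt\otimes\Id)A^\beta_{L'})$, with window $[j,j+L']$, multiplied by bounded operators on later units. By \eqref{eq.dom} and Theorem \ref{th.structure},
$$
\|Z_jw\Omega\|\le C\|\Z^{L'}(\Qt)\|^{1/2}\le Ce^{-cL}.
$$
If $Q=Q_s$, then $Z_j$ is a finite sum of operators $A_j$, with $A$ in a fixed basis of $R_s$, multiplied by bounded operators on later units. By \eqref{eq.dom} and \eqref{eq.lln},
$$
\|K_aZ_jw\Omega\|\le C\max_A\|K_aA_j\Omega\|\le C\sqrt{m/n}\longrightarrow0 .
$$
This proves \eqref{eq.small}.

\medskip
(iii) Take $\psi\in\mathcal D_r$ and $\psi'\in\mathcal D_{r+1}$. Let $m$ be so large that all their sets are unions of the intervals $I_a$. Expand each fluctuation in $\psi$ as a sum over these intervals. For $S\subset\{1,\dots,m\}$, let $\psi_S$ collect the words in which exactly the intervals indexed by $S$ occur an odd number of times. By \eqref{eq.wick} the $\psi_S$ are orthogonal, and they vanish for $|S|>r$. Put $\psi_a^{\rm odd}:=\sum_{S\ni a}\psi_S$ and $\psi_a^{\rm ev}:=\psi-\psi_a^{\rm odd}$. Then
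$$
\|\psi_a^{\rm ev}\|\le\|\psi\|,\qquad\sum_a\|\psi_a^{\rm odd}\|\le\Big(m\sum_S|S|\,\|\psi_S\|^2\Big)^{1/2}\le\sqrt{mr}\,\|\psi\| .
$$

Write $\psi_a^{\rm ev}=\psi_a^0+\psi_a^2$, where $\psi_a^0$ collects the words which do not use $I_a$. The remainder $\psi_a^2$ can be regrouped into boundedly many words, each with at least two factors on $I_a$. Lemma \ref{lem.wick}(i) gives $\|\psi_a^2\|=O(m^{-1})$ and $\|\F_{I_a}(X)\psi_a^2\|=O(m^{-3/2})$. Applying Lemma \ref{lem.wick}(ii) to $\psi_a^0$, we find
$$
\|\F_{I_a}(X)\psi_a^{\rm ev}\|\le m^{-1/2}(X,X)^{1/2}\|\psi\|+O(m^{-3/2}).
$$
The same estimates hold for $\psi'$ and $X^*$. By \eqref{eq.wick}, terms in which $I_a$ occurs an odd number of times in total vanish. Hence
$$
\langle\psi',\F(X)\psi\rangle=\sum_a\Big(\langle\psi_a'^{\,\rm odd},\F_{I_a}(X)\psi_a^{\rm ev}\rangle+\langle\F_{I_a}(X^*)\psi_a'^{\,\rm ev},\psi_a^{\rm odd}\rangle\Big).
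$$
Letting $m\to\infty$, the modulus of this is at most $\sqrt{r+1}\,[(X,X)^{1/2}+(X^*,X^*)^{1/2}]\|\psi\|\|\psi'\|$. The left side equals $\langle\psi',\Phi(X)\psi\rangle$, and $\Phi(X)\psi\in\mathcal F_{r+1}$ by (ii). This proves (iii). \qed

\subsection{Proof of Theorem \ref{th.shape}, part 3}\label{proof.nongauss}

By Lemma \ref{lem.sectors}(iii) we may assume that $\tau$ is faithful. The function $m_4-3m_2^2$ is a polynomial on each $\mathcal O_\ell$. It therefore suffices to assume that it vanishes at all neutral $X\in\mathcal O$, and to deduce that $R^0=\mathbb C\id$.

\emph{Step 1: fluctuations on disjoint intervals commute.} Let $I=[0,\frac12)$ and $I'=[\frac12,1)$. For neutral $X\in\mathcal O$, put $a=\F_{n,I}(X)$ and $b=\F_{n,I'}(X)$. Then $m_4(X)=\lim_n\phi((a+b)^4)$ and $m_2(X)=(X,X)$. By stationarity, $\phi(a^4)$ and $\phi(b^4)$ tend to $m_4/4$. By Lemma \ref{lem.wick}, terms odd in $a$ vanish in the limit, and each of $aabb$, $bbaa$, $abba$, $baab$ contributes $m_2^2/4$. Finally, $\phi(abab+baba)=\phi(abba+baab)-\|[a,b]\Omega\|^2$. Altogether,
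$$
m_4=3m_2^2-2\lim_n\|[a,b]\Omega\|^2 .
$$
So $[a,b]\Omega\to0$. By polarisation and complex bilinearity, all centred neutral $X,Y$ satisfy
\begin{equation}\label{eq.polar}
\big([\F_{n,I}(X),\F_{n,I'}(Y)]+[\F_{n,I}(Y),\F_{n,I'}(X)]\big)\Omega\longrightarrow0 .
\end{equation}

\emph{Step 2: choice of observables.} There is a non-zero, centred, selfadjoint $t\in\mathcal C\otimes\B$ which commutes with $\alpha(\mathcal C)$. If the centre of $\mathcal C$ is non-trivial, take $t$ in that centre. Otherwise $\alpha(\mathcal C)$ is a proper full matrix subalgebra of the full matrix algebra $\mathcal C\otimes\B$, and its relative commutant is non-trivial. In both cases $t_i$ commutes with $\gamma^{i+1}(B)$ for every neutral $B$.

Let $R_s$ be a neutral sector and $A\in R_s$ a unit vector. Let $y\in\B$ be centred, and choose a centred $y'\ne0$ with $\tau(y'^*y)=0$. For $G\ge1$, apply \eqref{eq.polar} to $X=t\,y_G$ and $Y=A_Gy'_G$. The vector in \eqref{eq.polar} becomes
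$$
\frac1{\sqrt n}\sum_{j/n\in I'}\Big([\F_{n,I}(X),A_{j+G}]\,y'_{j+G}+[\F_{n,I}(Y),t_j]\,y_{j+G}\Big)\Omega .
$$
Both commutators belong to $\M_{j+G}$, while $y_{j+G}$ and $y'_{j+G}$ act on the next unit. So all the terms are orthogonal. With $\eta_{ij}:=[y_i,A_j]$, we conclude that
\begin{equation}\label{eq.tag}
\frac1{n^2}\sum_{j/n\in I'}\Big\|\sum_{i/n\in I}t_i\gamma^G(\eta_{ij})\Omega\Big\|^2\longrightarrow0 .
\end{equation}

\emph{Step 3: there is no cancellation in \eqref{eq.tag}.} Expand the square into the terms
\begin{equation}\label{eq.tagterm}
\phi\big(\gamma^G(\eta_{ij})^*\,t_it_{i+g}\,\gamma^G(\eta_{i+g,j})\big).
\end{equation}
These are bounded by $Ce^{-c|g|}$, uniformly in $G,i,j$. To see this, apply Lemma \ref{lem.single} to the earlier of $t_i,t_{i+g}$ when $|g|\le2G$, and to the earlier of $X_i,X_{i+g}$ when $|g|>2G$. In each case that factor is at distance at least $|g|/2-1$ from the others.

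For $G>|g|$, the factors $t_i,t_{i+g}$ commute with the rest. By \eqref{eq.mixing}, as $G\to\infty$ the term \eqref{eq.tagterm} tends to $u(g)\phi(\eta_{ij}^*\eta_{i+g,j})$, uniformly in $i,j$, where $u(g):=\phi(t\,t_{|g|})$. Define
$$
\kappa(g):=\lim_n\frac1{n^2}\sum_{i,j}\phi(\eta_{ij}^*\eta_{i+g,j}),
$$
where $i/n,(i+g)/n\in I$ and $j/n\in I'$. The limit exists by \eqref{eq.periph} and \eqref{eq.transfer}. Letting first $n$ and then $G$ tend to infinity in \eqref{eq.tag}, we obtain $\sum_{g\in\mathbb Z}u(g)\kappa(g)=0$.

Both sequences are positive definite, and they decay exponentially by Lemma \ref{lem.single}. Their Fourier transforms are thus non-negative and real analytic. By Parseval's identity, the product of the transforms has integral zero. Since $u(0)>0$, it follows that $\kappa=0$.

\emph{Step 4: the sector is trivial.} Let $\mathrm{ad}_y$ denote the operator $[y,\cdot]$ on $\B_\tau$, and put $N:=W^*(\id\otimes\mathrm{ad}_y^*\mathrm{ad}_y)W$ on $R_s$. Then $\|\eta_{ij}\Omega\|^2=\langle A,\Z^{j-i-1}(N)A\rangle$. Since $\omega_s$ is the unique stationary state, averaging over $i,j$ gives $0=\kappa(0)=\frac14\omega_s(N)$. As $\omega_s$ is faithful, $N=0$. This holds for every centred $y$, so $\alpha(B)=T(B)\otimes\id$ for all $B\in R_s$. Hence $T$ maps $R_s$ isometrically into itself, and $R_s=\mathbb C\id$ by primitivity. \qed

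\subsection{Proof of Proposition \ref{prop.generic}}\label{proof.generic}

We may assume that $\dim\mathcal H\ge2$. Choose orthonormal vectors $|0\rangle,|1\rangle\in\mathcal K$, with $|0\rangle$ in the support of $\tau$. Put $\alpha_u(A):=\langle u|\alpha(A)|0\rangle$ for $u=0,1$. These maps preserve every sector, and satisfy $\alpha_0(\id)=\id$ and $\alpha_1(\id)=0$. Consider the following conditions.
\begin{itemize}
\item[(a)] The maps induced by $\alpha_0,\alpha_1$ on $\A/\mathbb C\id$ generate all linear maps on this space, as a unital algebra.
\item[(b)] No non-zero linear functional $f$ satisfies $f\circ\alpha_0=f$ and $f\circ\alpha_1=0$.
\end{itemize}
Under (a), a sector orthogonal to $\id$ must be all of $\ker\rho$. The invariance of $\ker\rho$ contradicts (b), with $f=\rho$. So (a) and (b) together imply asymptotic completeness.

Each condition says that a matrix depending polynomially on $U$ and $U^*$ has full rank. The unitary group is connected, so it suffices to find one unitary for each condition.

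For (a), take selfadjoint $H_0,H_1$ which generate the Lie algebra $\mathfrak{sl}(\mathcal H)$, and let
$$
U=\exp\big(i\epsilon\,[H_0\otimes\id+H_1\otimes(|0\rangle\langle1|+|1\rangle\langle0|)]\big).
$$
As $\epsilon\to0$ we have $(\alpha_0-\Id)/\epsilon\to-i[H_0,\cdot]$ and $\alpha_1/\epsilon\to-i[H_1,\cdot]$. The limits act irreducibly on $\A/\mathbb C\id$. By Burnside's theorem, (a) holds for small $\epsilon\ne0$.

For (b), take a basis $|0\rangle,|1\rangle,\dots$ of $\mathcal H$. Let $U$ exchange $|x,0\rangle$ and $|x-1,1\rangle$ for $x\ge1$, and act trivially on the orthogonal complement of these vectors. Then $\alpha_0^n(A)\to\langle0|A|0\rangle\id$, so every $\alpha_0$-invariant functional is a multiple of $\langle0|\cdot|0\rangle$. But $\langle0|\alpha_1(A)|0\rangle=\langle1|A|0\rangle$, which does not vanish identically. \qed

\section{Conclusions}

For every primitive chain with pure or faithful input, the fluctuations of almost every local observable converge to a law determined by the neutral sectors. The Gaussian limit conjectured in \cite{GK} holds for all observables exactly when the chain is asymptotically complete. This is a spectral condition on one finite-dimensional channel. It holds for almost every interaction, but cannot be read off from the output state.

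Two cases are not settled here. When confined sectors are present, we do not know whether $\F_n(X)$ converges for every observable in the exceptional null set; section \ref{sec.example} shows that a limit there can differ from $\mu_X$. For inputs which are neither pure nor faithful, we have obtained the limit only in the asymptotically complete case (Remark \ref{rem.rank}). For such inputs, an excitation outside the support of $\tau$ may turn a neutral string into a confined one, so the single algebra $\mathcal C$ is no longer enough. It would also be of interest to obtain rates of convergence, and to treat the continuous time fluctuation operators of \cite{GK2}.

\end{document}
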